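# A Short Proof That Lemke's Method Processes $\mathrm P_c\cap \mathrm Q_0$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cao and Ferris proved that Lemke's method, with a positive covering vector and lexicographic pivoting, processes every $\mathrm Q_0$-matrix whose linear complementarity problems all have connected solution sets, and that its artificial variable never increases. We give a short, self-contained proof that uses only linear algebra and the connectedness of an interval. It shows that for these matrices and nondegenerate data, Lemke's path contains every almost complementary point.

## 1. INTRODUCTION

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for a vector $z$ such that

$$z\ge 0,\qquad Mz+q\ge 0,\qquad z^{\top}(Mz+q)=0 .$$

We write $\mathrm{SOL}(q,M)$ for its solution set and $\mathrm{FEA}(q,M)$ for the set of $z$ satisfying the two inequalities. Two matrix classes concern us:

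$$M\in \mathrm P_c\quad\Leftrightarrow\quad \mathrm{SOL}(q,M)\text{ is connected (possibly empty) for every }q,$$

$$M\in \mathrm Q_0\quad\Leftrightarrow\quad \mathrm{SOL}(q,M)\ne\varnothing\text{ whenever }\mathrm{FEA}(q,M)\neq\varnothing .$$

Lemke's method [6] is said to *process* $M$ if, for every $q$, it solves $\mathrm{LCP}(q,M)$ or correctly reports infeasibility. Aganagić and Cottle [1] showed that it processes $\mathrm P_0\cap\mathrm Q_0$, where $\mathrm P_0$ consists of the matrices with no negative principal minor. Cao and Ferris [2] introduced $\mathrm P_c$. Their main result, Theorem 2 of [2], is that the lexicographic form of the method processes $\mathrm P_c\cap\mathrm Q_0$ with a nonincreasing artificial variable $\mu$. We prove both assertions, for every $q$, in Section 2.

The idea is to divide the almost complementary edges into those that the method traverses and those that it does not. The values of $\mu$ on the two groups form two closed sets. The $\mathrm P_c$ property makes these sets disjoint, and the $\mathrm Q_0$ property makes their union an interval. Hence the second group is empty.

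This is the argument behind a textbook fact: a quotient map onto a connected space has a connected domain if its fibers are connected [8, §23, Exercise 11]. Gowda, Murthy, and Parthasarathy [4] have studied the connectedness of unions of parametrized solution sets, and used it to exhibit matrices in $\mathrm P_c$. The observation that a connected solution set cannot lie only partly on Lemke's path is due to Cao and Ferris, who use it at one value of $\mu$. Our contribution is to use it at all values at once, which removes the need for their limiting argument. Section 3 compares the proof with theirs, and with an indirect one that can be assembled from [1, 5, 7].

## 2. THE PATH OF LEMKE'S METHOD

We begin by describing the method. Everything before Theorem 2 is classical [3, 6] and holds for every matrix $M$. The proofs are included for completeness.

Fix a covering vector $e>0$. The set of *almost complementary points* is

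$$X:=\{(w,z,\mu)\ge 0\mid w-Mz-\mu e=q,\ \ w^{\top}z=0\}.$$

It is the union, over $\alpha\subset\{1,\dots,n\}$, of the polyhedra

$$X_\alpha:=\{(w,z,\mu)\in X\mid w_i=0\text{ for }i\in\alpha,\ \ z_i=0\text{ for }i\notin\alpha\}.$$

A nonempty $X_\alpha$ is an *edge*. Its *variables* are the $n+1$ coordinates not set to zero, namely $\mu$ and one member of each pair $w_i,z_i$. Call $q$ *nondegenerate* if it is not a linear combination of fewer than $n$ columns of $(I,-M,-e)$. In that case, any set of columns whose span contains $q$ has rank $n$.

LEMMA 1. *Let $q$ be nondegenerate.*

1. *Each edge is a closed segment of positive length or a closed half line. Exactly one of its variables vanishes at each endpoint, and none vanishes elsewhere.*
2. *An endpoint with $\mu>0$ lies on exactly one other edge, and is an endpoint of that edge. No other point lies on two edges.*

*Proof.* The columns belonging to the variables of an edge have rank $n$, so the edge is the intersection of a line with $\mathbb R^{n+1}_+$. It is not the whole line, and a point where all its variables are positive is not an endpoint. Suppose that one variable vanishes at some point of the edge. By nondegeneracy, the other $n$ are positive there and their columns are independent. That variable therefore vanishes nowhere else on the line, and changes sign at the point. This proves part 1.

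A point of $X_\alpha$ lies in $X_\beta$ exactly when $w_i=z_i=0$ for every $i$ in the symmetric difference of $\alpha$ and $\beta$. By part 1, there is one index with $w_i=z_i=0$ at an endpoint with $\mu>0$, and there is none at any other point. This proves part 2. ∎

For nondegenerate $q$, Lemke's method first descends the half line $X_\varnothing$, on which $z=0$, from $\mu=+\infty$. Whenever it reaches an endpoint with $\mu>0$, it pivots to the other edge containing that point and traverses it. It stops on reaching $\mu=0$, where $z\in\mathrm{SOL}(q,M)$, or on entering another half line. The latter event is *ray termination*, and we count the final half line as traversed.

Consider the finite graph whose nodes are the edges, two being adjacent if they meet. By Lemma 1, every node has degree at most two, and $X_\varnothing$ has degree at most one. The component of $X_\varnothing$ is thus a simple path, which the method follows from end to end. So the method is finite, and

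$$\text{no traversed edge meets an untraversed edge.}\tag{1}$$

For arbitrary $q$ we use, as in [2], the perturbation

$$q(\epsilon):=q+(\epsilon,\epsilon^2,\dots,\epsilon^n)^{\top}.$$

If $y\ne0$, then $y^{\top}q(\epsilon)$ is a nonzero polynomial. Hence, for all small $\epsilon>0$, the vector $q(\epsilon)$ avoids the finitely many subspaces spanned by fewer than $n$ columns, and is nondegenerate. The positive coordinates of an endpoint then form a vector $B^{-1}q(\epsilon)$, where the *basis* $B$ is a nonsingular $n\times n$ submatrix of $(I,-M,-e)$. The directions of the edges do not depend on $\epsilon$. Every step is therefore decided by comparisons among finitely many polynomials in $\epsilon$, so all small $\epsilon>0$ give the same sequence of bases and the same kind of termination. The *lexicographic* form of the method is this sequence of steps, with the points evaluated at $\epsilon=0$.

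We can now prove the theorem of Cao and Ferris. Its hypotheses enter as follows.

(a) If $M\in\mathrm P_c$, then for each $t\ge0$ the level set $S(t):=\{(w,z,\mu)\in X\mid\mu=t\}$ is connected, being an affine image of $\mathrm{SOL}(q+te,M)$.

(b) If $M\in\mathrm Q_0$, then the set $\mu(X)$ of values of $\mu$ on $X$ is an interval. Indeed, it equals $\{t\ge0\mid \mathrm{FEA}(q+te,M)\ne\varnothing\}$, and increasing $t$ preserves feasibility.

THEOREM 2. *Let $M\in\mathrm P_c\cap\mathrm Q_0$, $q\in\mathbb R^n$, and $e>0$. After finitely many steps, the lexicographic form of Lemke's method stops either at a solution of $\mathrm{LCP}(q,M)$ or on a ray, and in the second case $\mathrm{FEA}(q,M)=\varnothing$. In both cases $\mu$ is nonincreasing throughout.*

*Proof.* Suppose first that $q$ is nondegenerate. Let $L$ be the union of the traversed edges and $R$ the union of the others. These sets are closed, and by (1) they are disjoint. By (a), no level set meets both, so $\mu(L)$ and $\mu(R)$ are disjoint. Each of these is closed, being a finite union of closed intervals. By (b), their union is an interval. Since $L$ is nonempty, $R$ is empty, that is,

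$$L=X.\tag{2}$$

If $\mathrm{FEA}(q,M)\neq\varnothing$, then $X$ has a point with $\mu=0$, because $M\in\mathrm Q_0$. By (2), the method reaches that point and stops at a solution.

Next, suppose that $\mu$ increases as some edge is traversed. Take a point $x$ of that edge other than an endpoint, and let $t$ be its level. Then $x$ is isolated in $S(t)$, since it is the only point of its edge at level $t$ and the other edges form a closed set missing $x$. By (a), $S(t)=\{x\}$. But the method came from $\mu=+\infty$ and entered this edge below level $t$, so an earlier edge also meets $S(t)$. This contradiction shows that $\mu$ is nonincreasing.

For arbitrary $q$, apply these conclusions to $q(\epsilon)$ and let $\epsilon\downarrow0$. Nonnegativity, complementarity, and the monotonicity of $\mu$ all pass to the limit. In particular, termination with $\mu=0$ yields a solution of $\mathrm{LCP}(q,M)$. Ray termination yields $\mathrm{FEA}(q,M)\subset\mathrm{FEA}(q(\epsilon),M)=\varnothing$, since $q\le q(\epsilon)$. ∎

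Implementations usually stop as soon as the unperturbed value of $\mu$ is zero. This only cuts the same sequence of steps short at a solution, so the theorem covers that variant too.

## 3. RELATIONSHIP TO OTHER PROOFS

The proof in [2] is set in Eaves's theory of piecewise linear homotopies, and uses its results on regular values and neat 1-manifolds. It selects the lowest level reached by the path. It then shows that the path contains the whole solution set at that level, since an arc to any other solution would make the manifold branch. Next it takes solutions at a sequence of levels approaching from below, extracts a chord containing infinitely many of them, and obtains a second forbidden branch in the limit.

In Section 2, Lemma 1 takes the place of the manifold theory. The single separation leading to (2) replaces the choice of level, the sequence, the chord, and both branching arguments. It also uses connectedness directly, with no need for arcs inside solution sets.

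A second route to the processing assertion has recently become available. Jones and Gowda [5] showed that $\mathrm P_c$-matrices are fully semimonotone. A preprint of Miri and Effati [7] proves Stone's conjecture that fully semimonotone $\mathrm Q_0$-matrices belong to $\mathrm P_0$. Together these give $\mathrm P_c\cap\mathrm Q_0\subset\mathrm P_0\cap\mathrm Q_0$, and then [1] applies. That route says more about the matrices, but it requires degree theory and an analysis of strongly degenerate complementary cones, in addition to the theorem of [1]. We use none of these results.

Our argument involves only the problems along one half line of right hand sides. In that form it has a converse.

COROLLARY 3. *Let $M$ be any $n\times n$ matrix, let $e>0$, and let $q$ be nondegenerate. The following are equivalent:*

1. *$\mathrm{SOL}(q+te,M)$ is connected for every $t\ge0$, and the values $t\ge 0$ for which it is nonempty form an interval.*
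2. *Lemke's method traverses all of $X$, and $\mu$ is nonincreasing along the way.*

*Proof.* Statement 1 supplies the conclusions of (a) and (b), which are all that we used to obtain (2) and monotonicity. Conversely, under statement 2, $X$ is continuously parametrized by an interval on which $\mu$ is monotone. Then $\mu(X)$ is an interval, and each $S(t)$ is the image of a possibly empty subinterval. Hence $S(t)$ is connected, and so is its projection $\mathrm{SOL}(q+te,M)$. ∎

Two examples show how the argument fails when either hypothesis of Theorem 2 is dropped. In both, $e=(1,1)^\top$, and $q=(-1,-2)^\top$ is nondegenerate. The matrix

$$M=\begin{bmatrix}0&1\\1&0\end{bmatrix}$$

is in $\mathrm P_c$ but not in $\mathrm Q_0$ [2, Section 3]. Here $\mu(L)=[2,\infty)$ and $\mu(R)=[0,1]$ are disjoint, but their union is not an interval. The method ends on a ray and misses the solution $z=(2,1)^\top$. The matrix

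$$M=\begin{bmatrix}-1&2\\2&-1\end{bmatrix}$$

is in $\mathrm Q_0$, since its complementary cones cover the plane. The method ends on the ray

$$z=(0,s)^\top,\qquad w=(1+3s,0)^\top,\qquad \mu=2+s\qquad(s\ge0),$$

although $z=(5/3,4/3)^\top$ is a solution. Thus both conclusions of the theorem can fail without the $\mathrm P_c$ property.

## 4. CONCLUSIONS

For $M\in\mathrm P_c\cap\mathrm Q_0$ and nondegenerate $q$, Lemke's method cannot miss a solution, because it visits every almost complementary point. The reason is that an interval is not the union of two disjoint nonempty closed sets. The monotonicity of $\mu$ requires only the $\mathrm P_c$ property, and the usual perturbation then gives the theorem of Cao and Ferris for every $q$.
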